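# On-Demand Entanglement Swapping with Finite Memory: A Discontinuity in Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-demand protocol for a quantum switch swaps entanglement only for pending requests and never postpones a swap that it can make. Dai, Rinaldi, and Towsley showed that, with unlimited memory, every such protocol is stable at every load below one. We ask whether this remains approximately true when each interface stores a large but finite number $B$ of qubits, and we show that it does not. Throughout, requests are i.i.d. and light-tailed, stored qubits do not decohere, and the number of swaps per slot is unrestricted. For every finite $B\ge1$, the load up to which all on-demand protocols are stable on all switches is exactly $1/2$. For three end nodes with identical lossy links, we find the one additional rate constraint that persists as $B\to\infty$. Even a fixed priority order can fail: we construct a 13-node switch, with load just below one, on which one fixed order is unstable for all sufficiently large finite $B$. In contrast, serving the pending requests in uniformly random order is stable at every load below $1-2/(2B+1)$.

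**Index Terms:** quantum switch, entanglement swapping, finite memory, queueing stability

## I. Introduction

A quantum switch shares Einstein–Podolsky–Rosen (EPR) pairs with a number of end nodes and joins these pairs, two at a time, to serve requests for end-to-end entanglement. Both the requests and the link-level pairs arrive at random. The switch must therefore decide in each time slot which requests receive the qubits it holds.

Dai, Rinaldi, and Towsley [1] found that this decision hardly matters for stability. Their *on-demand* protocols may choose any set of swaps for pending requests, provided that no further swap can be added. One implementation goes through the pairs of end nodes in an arbitrary order and serves each greedily. They proved that every on-demand protocol is stable throughout the interior of the capacity region. The comparable guarantee for maximal matching in a classical switch covers only half of the region.

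Their theorem assumes unlimited memory. For the stationary protocol of [1], this assumption is a convenience, since the proof passes through a variant that stores boundedly many qubits. It is natural to expect the same of on-demand protocols:

*Given a switch and a load below one, is there a finite memory size that makes every on-demand protocol stable?*

The answer is no. Unlimited memory keeps every qubit that a poor schedule leaves unused, so the stock grows linearly until all requests can be served at once. Finite memory discards these qubits, and a backlogged switch can keep discarding them at each interface in turn. Our contributions are the following.

- For every finite $B\ge1$, all on-demand protocols are stable at loads below $1/2$. For each load in $(1/2,1)$, there is a single switch on which every finite $B$ admits an unstable on-demand protocol (Theorem 1).
- Consider three end nodes with link success probability $p<1$, swap success probability $q$, and load below one. If the total request rate is below $qp(2-p)$, enough memory makes all on-demand protocols stable. If it is above, no finite memory does (Theorem 2).
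- The on-demand protocol that serves requests in uniformly random order is stable at loads below $1-2/(2B+1)$, for any number of end nodes (Theorem 3). The failures are thus caused by the choice of protocol.
- The greedy implementation can fail even if its order never changes. We give one switch with 13 end nodes, perfect links and swaps, Bernoulli requests, and load extremely close to but below one. On it, one fixed order is unstable for all sufficiently large finite $B$ (Theorem 4).

## II. Background

In each slot, the switch attempts to create an EPR pair with every end node and learns which attempts succeeded. It keeps one qubit of each pair at the corresponding interface. We call this a qubit *of* that end node.

A swap for nodes $i$ and $j$ is a Bell measurement on one qubit of $i$ and one qubit of $j$. It consumes both qubits whether or not it succeeds, and a success serves one request. No other property of quantum mechanics is used below.

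## III. Related Work

Finite memory is examined by simulation in [1], and later work has analyzed imperfect storage. Zubeldia, Jhunjhunwala, and Maguluri [2] determine the stability region of Max-Weight for three nodes and two request types under decoherence. Bhambay, Vasantam, and Walton [3] characterize capacity with finite memory through a Markov decision process, and show by counterexample that Max-Weight need not attain it. Srikant [4] gives a polynomial-time protocol, based on linear programming, that attains a guaranteed fraction of capacity with finite memory and decoherence. These works study selected protocols. We study the guarantee shared by a whole family, and our examples remain unstable as the memory grows with the request rates held fixed. To our knowledge, this discontinuity has not been observed before.

The constant $1/2$ is familiar from maximal matching in classical switches [5] and wireless networks [6], and our lower bound adapts the usual quadratic drift argument. Our upper bound uses the decomposition of Kneser graphs into induced matchings, as in [7]. The new point is that no finite amount of stored service improves the constant. The constraint in Theorem 2 resembles the virtual stations of Dai and Vande Vate [8]. The protocol of Theorem 3 is related to queue-proportional sampling in crossbar switches [9].

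Instability under static priorities goes back to Lu and Kumar [10] and Rybko and Stolyar [11], from whom we take the idea of a cycle of growing amplitude. In their networks, jobs move between stations. Here each request is served once, and all interfaces follow one common order. Moyal and Perry [12] show that priorities can destabilize matching queues. The queues that grow in their model correspond to our stored qubits, and there are no request queues.

## IV. System Model

We use the model of [1], with no limit on swaps per slot, and add a memory limit. There are $K$ end nodes, and $e=ij$ denotes an unordered pair of them.

| Notation | Definition |
|---|---|
| $C_i(t)$ | Qubits of node $i$ generated in slot $t$, Bernoulli with mean $p_i>0$ |
| $A_e(t)$ | Requests for pair $e$ arriving in slot $t$, with mean $\lambda_e$ |
| $F_e(t)$, $\mu_e(t)$ | Attempted and successful swaps for pair $e$ |
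| $q$ | Success probability of a swap, $q>0$ |
| $U_e(t)$ | Pending requests at the start of slot $t$ |
| $W_i(t)$ | Backlog of node $i$, equal to $\sum_{e\ni i}U_e(t)$ |
| $E_i(t)$ | Stored qubits of node $i$ at the start of slot $t$ |
| $B$ | Number of qubits an interface can carry to the next slot, $B\ge1$ |

The sequences $C_i$ and $A_e$ are i.i.d. in time, and they and the swap outcomes are mutually independent. Each $A_e(t)$ has a finite exponential moment. A pair is *active* if $\lambda_e>0$. The switch starts empty, and $\mathcal F_t$ denotes the history before slot $t$.

### A. System Dynamics

After observing the arrivals of a slot, the switch chooses nonnegative integers $F_e$. Let $\widetilde E_i=E_i+C_i-\sum_{e\ni i}F_e$. Following [1], a protocol is *on-demand* if in every slot

$$
F_{ij}\le U_{ij}+A_{ij},\qquad \widetilde E_i\ge0,\qquad \widetilde E_i\,\widetilde E_j\,(U_{ij}+A_{ij}-F_{ij})=0. \tag{1}
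$$

The state then evolves as

$$
U_e(t+1)=U_e(t)+A_e(t)-\mu_e(t),\qquad E_i(t+1)=\min\{B,\widetilde E_i(t)\}.
$$

The number of discarded qubits satisfies

$$
D_i(t):=\widetilde E_i(t)-E_i(t+1)\le C_i(t)\,\mathbf 1\{E_i(t)=B\}. \tag{2}
$$

### B. Stability and Load

**Definition 1.** The switch is *stable* if, for every pair $e$,

$$
\lim_{V\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb P[U_e(s)>V]=0.
$$

It *diverges* if $\liminf_t t^{-1}\sum_eU_e(t)>0$ with positive probability.

The notion of stability is that of [1]. By Markov's inequality, it holds whenever the time averages of $\mathbb E\sum_eU_e(t)$ are bounded. A switch that diverges is not stable.

The *load* is

$$
\rho=\max_i\frac{1}{qp_i}\sum_{e\ni i}\lambda_e .
$$

For $B=\infty$, the capacity region is $\{\rho\le1\}$, and every on-demand protocol is stable when $\rho<1$ [1, Theorems 1 and 3]. From now on, $B$ is finite.

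## V. Protocol Design

Each of the following protocols satisfies (1).

*Fixed-Order Scan:* In every slot, the switch visits the pairs in one fixed order. It makes each $F_e$ as large as the pending requests and the remaining qubits allow.

*Epoch Scan:* Time is divided into epochs of $T$ slots. For each epoch, an order is drawn independently from a fixed distribution, and the switch scans in that order throughout the epoch. A fixed-order scan is a special case.

*Random-Request Protocol:* In every slot, the switch lists all pending requests, including new ones, in a fresh uniformly random order. It attempts one swap for each listed request whose two nodes still have qubits. This protocol needs no knowledge of $\lambda_e$, $p_i$, $q$, or $B$.

## VI. Stability Analysis

We use two lemmas, both proved in Appendix A. The first is a variant of the exponential drift method [13].

**Lemma 1.** Let $V_1,\dots,V_n$ be adapted processes with deterministic initial values, and let $V=\max_kV_k$. Suppose that $V_k(t+1)-V_k(t)\le\Delta_k(t)$, where $\mathbb E[e^{\theta_0|\Delta_k(t)|}\mid\mathcal F_t]\le M$ for some $\theta_0>0$. For each $\gamma>0$, there is $h=h(n,\theta_0,M,\gamma)>0$ with the following property. If, for some constant $V^*$ and all $k$ and $t$,

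$$
\mathbb E[\Delta_k(t)\mid\mathcal F_t]\le-\gamma\quad\text{on }\{V(t)>V^*,\ V_k(t)>V(t)-h\},
$$

then $\sup_t\mathbb E[V(t)^+]<\infty$.

The *saturated switch* is the switch in which every active pair has infinitely many pending requests.

**Lemma 2.** Suppose that all $p_i<1$, some pair is active, and an epoch scan is used. In the saturated switch, the average number of swaps per slot on pair $e$ converges almost surely to a constant $x_e$ that does not depend on the initial memory contents. If $qx_e<\lambda_e$ for every active pair, then the original switch diverges.

### A. Arbitrary On-Demand Protocols

We show in three steps that the guaranteed load is $1/2$.

**Step 1:** Prove stability for $\rho<1/2$.

Let $Z_i=W_i+q(B-E_i)$. Its increment is

$$
\sum_{e\ni i}(A_e-\mu_e+qF_e)-qC_i+qD_i .
$$

By (2), the conditional mean of this increment is at most $qp_i(\rho-\mathbf 1\{E_i<B\})$. Its conditional second moment is bounded because $F_e\le B+1$. The drift of $\sum_iZ_i^2/p_i$ is therefore at most a constant plus

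$$
2q\sum_{ij}U_{ij}\big(2\rho-\mathbf 1\{E_i<B\}-\mathbf 1\{E_j<B\}\big).
$$

If $U_{ij}(t)>B+1$, then (1) applied to slot $t-1$ gives $E_i(t)E_j(t)=0$. Hence the drift is at most $M_1-2q(1-2\rho)\sum_eU_e$ for a constant $M_1$. Summing over time proves stability.

**Step 2:** Construct a switch for a given $\rho\in(1/2,1)$.

Let all links have success probability $p\in(0,1)$. Choose positive integers $n$ and $m$ such that

$$
\frac{n+1}{2n+1}\Big(1+\frac1{\sqrt{2mp}}\Big)<\rho. \tag{3}
$$

For each $n$-element subset $S$ of $\{1,\dots,2n+1\}$, take a *block* of $m$ end nodes. Two nodes form an active pair when their sets are disjoint. The *color* of that pair is the one element that lies in neither set. Each node belongs to $m(n+1)$ active pairs, so the rates $\lambda_e=\rho qp/(m(n+1))$ give load $\rho$.

In each epoch, choose a color uniformly at random. Scan the pairs of that color first and the other pairs afterwards, ordering each group uniformly at random. This distribution is invariant under permutations of the ground set and permutations within blocks. These act transitively on the active pairs, so all $x_e$ in Lemma 2 are equal.

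**Step 3:** Bound the saturated rate.

Consider an epoch of color $k$. The blocks whose sets omit $k$ are grouped into *couples* $\{S,S'\}$ with $S\cap S'=\varnothing$. The pairs of color $k$ are exactly those joining the two blocks of a couple. Two sets that contain $k$ intersect, so every swap involves some couple.

Fix a couple. Let $\Sigma(t)$ be its total stock, and let $C_S(t)$ and $C_{S'}(t)$ count the qubits generated in its two blocks. Once color $k$ has been scanned, one of the two blocks has no qubits left. At most $\Sigma+|C_S-C_{S'}|$ qubits then remain in the couple. If $\ell(t)$ of them are used later in the slot, then

$$
\Sigma(t+1)\le\Sigma(t)+|C_S(t)-C_{S'}(t)|-\ell(t).
$$

Summing over the epoch gives $\mathbb E\sum_t\ell(t)\le2mB+T\sqrt{2mp}$.

Twice the number of swaps involving the couple equals the number of its qubits used plus $\sum_t\ell(t)$. The couple uses at most $2mB+2mpT$ qubits in expectation. There are $(2n+1)m^2$ active pairs per couple, so

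$$
x_e\le\frac{p}{m(2n+1)}\Big(1+\frac1{\sqrt{2mp}}+\frac{2B}{pT}\Big).
$$

By (3), $qx_e<\lambda_e$ when $T$ is large. Lemma 2 completes the proof of the following theorem.

**Theorem 1.**

1. For every finite $B\ge1$, every on-demand protocol is stable if $\rho<1/2$.
2. For every $p\in(0,1)$, $q\in(0,1]$, and $\rho\in(1/2,1)$, there are a switch with all $p_i=p$ and request rates of load $\rho$ such that, for every finite $B$, the switch diverges under some epoch scan.

In part 2, only the epoch length depends on $B$.

### B. Three End Nodes

Let $K=3$, $p_1=p_2=p_3=p<1$, and $\rho<1$. Put $\sigma=(\lambda_{12}+\lambda_{13}+\lambda_{23})/q$. Steps 1 and 2 treat the case $\sigma<p(2-p)$, and Step 3 treats the case $\sigma>p(2-p)$. Throughout, $\{i,j,k\}=\{1,2,3\}$.

**Step 1:** Introduce five Lyapunov functions.

When a request arrives, sample the geometric number of attempts that it will need. These numbers are hidden from the protocol but included in the history $\mathcal F_t$. Let $\widehat U_e$ be the total number of attempts still needed on pair $e$. Its increment is $\widehat A_e-F_e$, where $\widehat A_e$ is i.i.d. with mean $\lambda_e/q$ and a finite exponential moment. Define

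$$
V_0=\sum_e\widehat U_e,\qquad V_k=V_0-\widehat U_{ij}-E_k+\frac B2,\qquad V_4=V_0-\frac{E_1+E_2+E_3}2+\frac B4 .
$$

For $k=1,2,3$, the increment of $V_k$ is $\Delta_k=\widehat A_{ik}+\widehat A_{jk}-C_k+D_k$. The increment of $V_4$ is $\Delta_4=(\Delta_1+\Delta_2+\Delta_3)/2$. The increment of $V_0$ is at most

$$
\Delta_0=\sum_e\widehat A_e-\mathbf 1\{\text{some swap is attempted}\}.
$$

These variables have exponential moment bounds that do not depend on $B$ or on the protocol. Take $h$ from Lemma 1 with $\gamma=\min\{p(1-\rho),\,p(2-p)-\sigma\}$. Let $B\ge4h$ and $V^*=B$.

**Step 2:** Verify the drift condition.

If $V_k>V-h$ for some $k\in\{1,2,3\}$, then comparison with $V_0$ gives $E_k<B$, so $D_k=0$. If $V_4>V-h$, then $E_1+E_2+E_3<B$, so nothing is discarded. In both cases, the corresponding drift is at most $-\gamma$.

Now suppose that $V>B$ and $V_0>V-h$. Then $V_0>0$. Comparison with the other four functions shows that some memory is nonempty and that

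$$
\widehat U_{ij}+E_k>0\quad\text{for each }k. \tag{4}
$$

If some backlogged pair has stock at both ends, then (1) forces a swap. Otherwise, choose $k$ with $E_k>0$. We claim that both $ik$ and $jk$ are backlogged. Indeed, if $\widehat U_{jk}=0$, then (4) gives $E_i>0$. This forces $\widehat U_{ik}=0$, hence $E_j>0$, hence $\widehat U_{ij}=0$, which contradicts $V_0>0$. The pair $ik$ is symmetric.

A new qubit at $i$ or $j$ therefore forces a swap. This event has probability $p(2-p)$, so $\mathbb E[\Delta_0\mid\mathcal F_t]\le-\gamma$. Lemma 1 gives stability.

**Step 3:** Construct an unstable scan when $\sigma>p(2-p)$.

Since $\rho<1$, every pair satisfies $\lambda_e/q>\sigma-p>p(1-p)$.

Consider the saturated switch under a fixed order that begins with $ij$. After $ij$ is scanned, at most one of $i$ and $j$ has qubits, so the order of the other two pairs is immaterial. The swap rates are thus some $\alpha$ on $ij$ and a common $\beta$ on the other two pairs. Simultaneous generation at $i$ and $j$ gives $\alpha\ge p^2$, and conservation of qubits gives $\alpha+\beta\le p$. Hence

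$$
\beta\le p(1-p)<\lambda_e/q,\qquad \alpha+2\beta\le p(2-p)<\sigma .
$$

Let an epoch scan put pair $e$ first with probability $\pi_e=(\lambda_e/q-\beta)/(\sigma-3\beta)$. There are finitely many memory states, so the expected rates within an epoch converge uniformly in its initial state as $T\to\infty$. Consequently,

$$
x_e\to\beta+\pi_e(\alpha-\beta)<\beta+\pi_e(\sigma-3\beta)=\lambda_e/q .
$$

Lemma 2 applies for large $T$, and we obtain the following result.

**Theorem 2.** Let $K=3$, $p_1=p_2=p_3=p<1$, and $\rho<1$.

1. If $\lambda_{12}+\lambda_{13}+\lambda_{23}<qp(2-p)$, then there is $B_0$ such that every on-demand protocol is stable for every finite $B\ge B_0$.
2. If $\lambda_{12}+\lambda_{13}+\lambda_{23}>qp(2-p)$, then for every finite $B$ the switch diverges under some epoch scan.

The additional constraint follows from $\rho<1$ exactly when $p\le1/2$. For equal request rates, it reads $\rho<2(2-p)/3$. At the value $p=0.9$ used in the simulations of [1], this threshold is $11/15$.

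### C. Random-Request Protocol

The analysis has three steps. The idea is that a node with nearly the largest relative backlog is offered partners about as fast as it generates qubits.

**Step 1:** Count the partners offered to a node.

Condition on $\mathcal F_t$ and on the requests of slot $t$. Put $N_e=U_e+A_e$, $N_i=\sum_{e\ni i}N_e$, and

$$
\kappa_i=\frac{N_i/p_i}{\max_jN_j/p_j}\in[0,1],
$$

with the convention $0/0=0$. Let $X_i$ count the nodes $j\ne i$ such that $C_j=1$ and the first listed request involving $j$ is for the pair $ij$. Each such request is attempted unless $i$ has run out of qubits. Thus $\widetilde E_i\le[E_i+C_i-X_i]^+$. The variable $X_i$ is independent of $C_i$, and

$$
\mathbb EX_i=\sum_{j\ne i}p_jN_{ij}/N_j\ge p_i\kappa_i .
$$

For distinct $j,k\ne i$, condition on the first request that involves $j$ or $k$. This shows that the first requests of $j$ and of $k$ both involve $i$ with probability

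$$
\frac{N_{ij}N_{ik}}{N_jN_k}\cdot\frac{N_j+N_k}{N_j+N_k-N_{jk}}\le2\,\frac{N_{ij}N_{ik}}{N_jN_k}.
$$

Hence $\mathbb EX_i^2\le\mathbb EX_i+2(\mathbb EX_i)^2$.

Multiply $X_i$ by a constant in $[0,1]$ to obtain a variable $X$ with mean $p_i\kappa_i$. Then $\mathbb EX^2\le p_i\kappa_i+2p_i^2\kappa_i^2$ and $\widetilde E_i^2\le(E_i+C_i-X)^2$. Expanding the square gives

$$
\mathbb E\widetilde E_i^2-E_i^2\le2Bp_i(1-\kappa_i)+2p_i. \tag{5}
$$

**Step 2:** Introduce a potential that is unaffected by discarding.

Let $\psi(k)=(B-k)(B+1-k)/(2B+1)$. Since $\psi(B)=\psi(B+1)$, we have $\psi(E_i(t+1))=\psi(\widetilde E_i(t))$. Moreover,

$$
\psi(k)+k=\frac{k^2+B(B+1)}{2B+1}.
$$

For $V_i=(W_i+q\psi(E_i))/p_i$, this identity and (5) yield

$$
\mathbb E[V_i(t+1)-V_i(t)\mid\mathcal F_t]\le q\Big(\rho-1+\frac2{2B+1}+\mathbb E[1-\kappa_i\mid\mathcal F_t]\Big). \tag{6}
$$

**Step 3:** Apply Lemma 1.

Let $p_*=\min_ip_i$, and note that $0\le\psi(E_i)\le B$. If $V_i>V-h$ and $V>B/p_*$, then

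$$
1-\kappa_i\le\frac{h+(B+\sum_eA_e)/p_*}{V-B/p_*}.
$$

For fixed $h$, the last term of (6) therefore tends to zero as $V\to\infty$. The increments have bounded exponential moments because $F_e\le B+1$. Lemma 1 with a large $V^*$ gives the next theorem.

**Theorem 3.** For any number of end nodes and any $p_i,q\in(0,1]$, the random-request protocol is stable if $\rho<1-2/(2B+1)$.

No on-demand protocol improves on the order $1/B$. Take $K=2$ and $p_1=p_2=p<1$, so that (1) leaves no choice. In the saturated switch, $E_1-E_2$ has the uniform stationary distribution on $\{-B,\dots,B\}$. Each node then discards at rate $p(1-p)/(2B+1)$, and Lemma 2 gives divergence for $\rho>1-(1-p)/(2B+1)$.

## VII. Instability of a Fixed Order

The unstable protocols above change their priorities from time to time. Under a fixed order, one might hope to prove stability pair by pair, starting from the top. This fails because a backlogged pair of low priority can remove a qubit that a pair of high priority would have used in a later slot.

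### A. The Switch

Let $q=1$ and all $p_i=1$. The end nodes are $a,b,c,d,w$, three *gates* $g_a,g_b,g_c$, and five leaves. For $v\in\{a,b,c\}$, the pair $r_v$ joins $g_v$ to $v$, and the pair $f_v$ joins $g_v$ to its own leaf. The pairs $f_d$ and $f_w$ join $d$ and $w$ to their own leaves. Set

$$
\eta=10^{-4},\quad \nu=10^{-7},\quad L=10^6,\quad \chi=\nu/L,\quad \epsilon=10^{-19},\quad \omega=\epsilon/50,\quad \varsigma=10^{-26}.
$$

Requests are Bernoulli. The active pairs, in scanning order, are as follows.

| No. | Pair | Rate | No. | Pair | Rate |
|---|---|---|---|---|---|
| 1 | $ca$ | $0.8$ | 9 | $f_w$ | $1-\nu-\chi$ |
| 2 | $cb$ | $0.2-\epsilon$ | 10 | $wg_c$ | $\omega$ |
| 3 | $ab$ | $\eta$ | 11 | $f_a$ | $0.78$ |
| 4 | $ad$ | $0.06$ | 12 | $f_b$ | $0.17$ |
| 5 | $f_d$ | $0.82$ | 13 | $f_c$ | $1-\omega-2\epsilon$ |
| 6 | $dg_a$ | $\nu$ | 14 | $r_a$ | $0.14-\eta-\varsigma$ |
| 7 | $dg_b$ | $\nu$ | 15 | $r_b$ | $0.8+\epsilon-\eta-\varsigma$ |
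| 8 | $dw$ | $\nu$ | 16 | $r_c$ | $\epsilon-\varsigma$ |

The rates sum to $1-\varsigma$ at each of $a,b,c$ and to less at every other node. Thus $\rho=1-\varsigma<1$.

The mechanism is as follows. The triangle $a,b,c$ receives slightly more than one request per slot, but it can make only one swap per slot when its three memories are empty. Backlogs on $r_a,r_b,r_c$ keep those memories empty, so a backlog builds up on $ab$. When the gate $g_c$ becomes busy, the memory of $c$ refills and $ab$ drains. The resulting burst passes through $d$ and briefly occupies $g_a$ and $g_b$, which makes $a$ and $b$ discard qubits. The burst also loads $w$, which acts as a timer for the next and larger cycle.

### B. Proof of Divergence

The proof has three steps.

**Step 1:** Introduce fluid paths.

Define

$$
\xi_0=A_{ca}+A_{cb}-1,\quad \xi_a=A_{f_a}-A_{ca},\quad \xi_b=A_{f_b}-A_{cb},\quad \xi_c=A_{f_c}-A_{ca}-A_{cb}.
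$$

Then $\mathbb E\xi_k\le-\gamma_k$, where $\gamma_a=\gamma_b=0.02$ and $\gamma_0=\gamma_c=\epsilon$. Let

$$
Q_k(0)=0,\qquad Q_k(t+1)=[Q_k(t)+\xi_k(t)+\gamma_k/2]^+ .
$$

These are reflected random walks with negative drift, and they do not depend on $B$. The long-run fraction of slots with $Q_k>B/2$ is almost surely a constant, which tends to zero as $B\to\infty$. Choose $B_0$ so that all four constants are at most $10^{-6}$, and fix a finite $B\ge B_0$.

A *run* is a trajectory from any reachable state, with the clock and the walks $Q_k$ restarted at zero. Let $X$ range over the sequences $A_e$, $\mathbf 1\{A_{ca}=A_{cb}=0\}$, and $\mathbf 1\{Q_k>B/2\}$, and let $\bar X$ be the almost sure long-run average of $X$. A run is *$(\zeta,N)$-typical* if

$$
\Big|\sum_{s<t}(X(s)-\bar X)\Big|\le\zeta(N+t)\quad\text{for all }t\text{ and all }X.
$$

This event depends only on the request arrivals. For fixed $\zeta>0$, its probability tends to one as $N\to\infty$.

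Take $(\zeta_n,N_n)$-typical runs with $\zeta_n\to0$ and $N_n\to\infty$, and times $t_n=O(N_n)$ with $U(t_n)=O(N_n)$. The increments of $U$ are bounded. A subsequence of $U(t_n+\lfloor N_nt\rfloor)/N_n$ therefore converges, uniformly on compact sets, to a Lipschitz function $u(t)$. We call $u$ a *fluid path*. Its swap rates are $x_e=\lambda_e-\dot u_e$, and we write $y=x_{dg_a}+x_{dg_b}$.

A pair is *owned* by one of its endpoints if it is the first pair scanned at its other endpoint. Thus $c$ owns $cb$, and $a$ owns $ad$. The node $d$ owns $f_d,dg_a,dg_b,dw$, the node $w$ owns $f_w,wg_c$, and each gate $g_v$ owns $f_v$.

**Lemma 3.** Every fluid path has $u_{ca}=0$ and satisfies the following at almost every time.

- (F1) All $x_e\ge0$, and $\sum_{e\ni v}x_e\le1$ at every node $v$. If $u_e=0$, then $x_e=\lambda_e$.
- (F2) If $v$ owns $e$ and $u_e>0$, then the rates of $e$ and of the earlier pairs at $v$ sum to one.
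- (F3) On an interval where $u_{cb}=0$ and $u_{f_c},u_{ab}>0$, we have $x_{ab}\ge0.15$.
- (F4) On an interval where $u_{cb}=u_{f_a}=u_{f_b}=u_{f_c}=0$ and $u_{f_w},u_{r_a},u_{r_b},u_{r_c}>0$, we have $x_{ab}\le10^{-5}+200y$.

*Proof:* See Appendix B. ∎

**Step 2:** Show that every fluid path completes a growing cycle.

Write $\overline W_v=\sum_{e\ni v}u_e$. For $\delta>0$, let $\mathcal G$ be the set of vectors $u\ge0$ that satisfy, with $\tau=u_{f_w}/\chi$,

$$
L/10<\tau<3L,\quad u_{wg_c}<2\omega\tau,\quad u_{ab}<2\eta\tau,\quad \overline W_a>1,\quad \overline W_b>1,\quad \overline W_c>\epsilon,
$$

and whose coordinates other than $f_w,wg_c,ab,r_a,r_b,r_c$ are less than $\delta$. This set is open in the nonnegative orthant.

**Lemma 4.** For sufficiently small $\delta$, every fluid path that starts in the closure of $\mathcal G$ reaches $R\mathcal G$, for some $R\ge1+\nu/40$, within time $10^{10}$. Until then, $\overline W_a\ge0.9$.

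*Proof:* See Appendix C. ∎

**Step 3:** Iterate the cycle in the stochastic switch.

Let $M_2=40\cdot10^{10}/\nu$. We claim that there are $\zeta>0$ and $N_*$ with the following property. Suppose that $N\ge N_*$, that a $(\zeta,N)$-typical run starts with all backlogs at most $2N$, and that $U(t_0)\in N\mathcal G$ for some $t_0\le M_2N$. Then there are $N'\ge(1+\nu/40)N$ and $t'\in[t_0,t_0+10^{10}N]$ such that

$$
U(t')\in N'\mathcal G,\qquad W_a\ge N/2\ \text{ on }[t_0,t'].
$$

Otherwise, counterexamples with $\zeta_n\to0$ and $N_n\to\infty$ would have a subsequence converging to a fluid path that starts in the closure of $\mathcal G$. Since $\mathcal G$ is open, Lemma 4 would give the conclusion for large $n$, a contradiction.

We have $t'\le M_2N'$, and a $(\zeta,N)$-typical run is also $(\zeta,N')$-typical. The claim can therefore be applied indefinitely. The successive times tend to infinity because the backlogs do. Hence a $(\zeta,N)$-typical run that starts in $N\mathcal G$, with backlogs at most $2N$, satisfies $W_a(t)\ge t/(4M_2)$ for all $t$.

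It remains to reach such a starting state. During the first $2N$ slots, let one request arrive in every slot on each of $f_w,f_a,f_b,f_c,r_a,r_b,r_c$. Let one request arrive on $dw$ in each of the first $\lceil\nu N\rceil$ slots, and let no others arrive. This event has positive probability. It leaves $U_{f_w}=\lceil\nu N\rceil$, $U_{r_a}=U_{r_b}=U_{r_c}=2N$, and no other backlog.

For large $N$, this state lies in $N\mathcal G$, and the subsequent run is $(\zeta,N)$-typical with positive probability. We have proved the following theorem.

**Theorem 4.** For the 13-node switch of Section VII-A, which has load $1-10^{-26}$, there is $B_0$ such that the switch diverges under the given fixed-order scan for every finite $B\ge B_0$.

The same scan is stable for $B=\infty$ by [1]. By Theorem 3, the random-request protocol stabilizes the same switch for all sufficiently large finite $B$.

## VIII. Conclusion

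Unlimited memory is what allows an on-demand protocol to choose its swaps freely. The load guaranteed for the whole family is one when $B=\infty$ and exactly one half for every finite $B\ge1$. The discontinuity is already present with three end nodes, and it can occur under a fixed order. Serving requests in random order removes it, at a cost of order $1/B$.

The constants in Theorem 4 were chosen for ease of proof, and we do not know the smallest load at which a fixed order can fail in this way. We have also not treated the boundary cases of Theorems 1 and 2, or memories that decohere.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* By Taylor's theorem, there is $\theta\in(0,\min\{\theta_0,1/\gamma\}]$, depending only on $\theta_0$, $M$, and $\gamma$, such that

$$
\mathbb E[\Delta_k\mid\mathcal F_t]\le-\gamma\quad\text{implies}\quad\mathbb E[e^{\theta\Delta_k}\mid\mathcal F_t]\le1-\theta\gamma/2 .
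$$

Choose $h$ with $nMe^{-\theta h}\le\theta\gamma/4$, and let $\Psi=\sum_ke^{\theta V_k}$. The indices with $V_k\le V-h$ contribute at most $nMe^{-\theta h}\Psi(t)$ to the conditional mean of $\Psi(t+1)$. Hence

$$
\mathbb E[\Psi(t+1)\mid\mathcal F_t]\le(1-\theta\gamma/4)\Psi(t)+nMe^{\theta V^*},
$$

so $\mathbb E\Psi(t)$ is bounded. ∎

*Proof of Lemma 2:* Ignore nodes that lie in no active pair. In the saturated switch, the memory contents at epoch boundaries form a finite Markov chain. After any slot, no active pair has stock at both ends. A slot whose only new qubit is at a neighbor of a stocked node then lowers the total stock by one. A slot with no new qubits changes nothing. The empty state is thus accessible from every state, and the ergodic theorem gives the constants $x_e$.

Start the saturated switch with empty memories, and let $S_e(t)$ be the number of arrivals minus the number of successful swaps on $e$ before slot $t$. Then $S_e(t)/t\to\lambda_e-qx_e>0$ almost surely. For some integer $N$, it therefore has positive probability that $S_e(t)\ge-N$ for all $t$ and all active $e$.

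In the original switch, with positive probability, the first $N+B+1$ epochs bring no qubits and at least one request per slot on every active pair. From then on, couple the two switches. They make the same swaps as long as every active backlog is at least $B+1$. On the event above this holds forever, and the backlogs grow linearly. ∎

## Appendix B: Proof of Lemma 3

Since $q=1$, condition (1) gives $\min\{U_{ij},E_i,E_j\}=0$ at the start of each slot. Each of these three quantities gains at most one before the scan, so $F_{ij}\le1$. Requests on $ca$ are served on arrival, so $U_{ca}=0$. Property (F1) holds because $B$ is fixed and a nonnegative Lipschitz function has derivative zero almost everywhere on its zero set.

For (F2), let $v$ own $e$. We claim that if $U_e(t+1)>0$, then $e$ and the earlier pairs used all qubits of $v$ in slot $t$. The other endpoint always has a fresh qubit when $e$ is scanned. If $U_e(t)=0$, the single new request can therefore remain only because $v$ has run out. If $U_e(t)>0$, then $E_v(t)=0$ by induction, and the single qubit of $v$ is used by $e$ or earlier. This proves the claim and (F2).

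The remaining properties rest on an occupation bound. Suppose that, during the slots corresponding to a fluid interval,

$$
Y(t+1)\le[Y(t)+\xi_k(t)+J(t)]^+, \tag{7}
$$

where $Y=o(N_n)$ in the first slot and $J\ge0$ has limiting average $\bar J$. Then the fraction of these slots with $Y>B/2$ is asymptotically at most

$$
10^{-6}+2\bar J/\gamma_k. \tag{8}
$$

To see this, start $S$ at $Y^+$ in the first slot, and set $S(t+1)=[S(t)+J(t)-\gamma_k/2]^+$. Induction gives $Y\le Q_k+S$. Also,

$$
S(t+1)\le S(t)+J(t)-(\gamma_k/2)\,\mathbf 1\{S(t+1)>0\}.
$$

Summing shows that $S$ is positive in an asymptotic fraction at most $2\bar J/\gamma_k$ of the slots. Typicality bounds the fraction with $Q_k>B/2$, which proves (8). Below we apply (8) on arbitrary compact subintervals, so the resulting rate bounds hold almost everywhere.

*Proof of (F3).* Take $Y=U_{cb}+B-E_c$. If $c$ discards a qubit, then $Y(t+1)=0$ by the claim above. Otherwise, the increment of $Y$ is $\xi_0+F_{r_c}$. Thus (7) holds with $J=F_{r_c}$, and $\bar J=0$ by (F2) applied to $f_c$.

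If $U_{cb}>0$, then $E_c=0$ and $Y>B$. By (8), this occurs in a fraction at most $10^{-6}$ of the slots. In every other slot with $A_{ca}=A_{cb}=0$, the pair $ab$ is served. Hence $x_{ab}\ge0.2\cdot0.8-10^{-6}>0.15$.

*Proof of (F4).* For $v\in\{a,b,c\}$, let $H_v$ consist of those of $ca,cb$ that contain $v$. Put

$$
Y_v=U_{f_v}+B-E_{g_v}+E_v-\sum_{e\in H_v}U_e ,
$$

and let $J_a=F_{dg_a}$, $J_b=F_{dg_b}$, and $J_c=F_{wg_c}$.

If $g_v$ discards a qubit, then at the end of the slot $U_{f_v}=0$. Also $E_v=0$, because $r_v$ is backlogged. So $Y_v(t+1)\le0$ in this case.

Otherwise, the increment of $U_{f_v}-E_{g_v}$ is $A_{f_v}+J_v+F_{r_v}-1$. The increment of $E_v-\sum_{e\in H_v}U_e$ is at most $1-F_{r_v}-\sum_{e\in H_v}A_e$. Adding these shows that $Y_v$ satisfies (7) with $\xi_v$ and $J_v$. Here $\bar J_c=0$ by (F2) applied to $f_w$. By the claim above, $U_{cb}$ also satisfies (7), with $\xi_0$ and $J=0$.

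If $E_v>0$, then $E_{g_v}=0$, so $Y_v>B/2$ or $U_{cb}>B/2$. Let $\pi$ be the fraction of slots in which one of $a,b,c$ has stock, and let $\bar y$ be the average of $y$. By (8), asymptotically $\pi\le4\cdot10^{-6}+100\bar y$.

In a slot with no such stock, the triangle has three qubits and makes at most one swap. In any other slot it makes at most three. Its total swap rate is thus at most $1+2\pi$. Since $x_{ca}+x_{cb}=1-\epsilon$, we obtain $x_{ab}\le\epsilon+8\cdot10^{-6}+200y$. ∎

## Appendix C: Proof of Lemma 4

All statements about rates hold almost everywhere. For $v\in\{a,b,c\}$,

$$
\frac{d}{dt}\overline W_v=-\varsigma+\ell_v,\qquad \ell_v:=1-\sum_{e\ni v}x_e\ge0, \tag{9}
$$

where $\ell_v$ is the rate at which $v$ discards qubits. This already gives $\overline W_a\ge0.9$ on $[0,10^{10}]$. We follow the path in five steps.

**Step 1:** Small backlogs vanish while $f_w$ is backlogged.

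By (F2), $u_{cb}$ falls at rate $\epsilon$ whenever it is positive. We always have $y\le0.18$, because either $u_{f_d}>0$ and $y=0$, or $x_{f_d}=0.82$. Hence $u_{f_a}$ and $u_{f_b}$ fall at rate at least $0.04$ whenever they are positive. Once these three coordinates vanish, they stay zero forever.

Now consider an interval on which $u_{f_w}>0$ and $\overline W_c>0$. There $x_{wg_c}=0$, so $u_{f_c}$ falls at rate $\omega+2\epsilon$ until it vanishes. After all four coordinates have vanished, consider

$$
\Phi=2u_{ad}+u_{f_d}+200(u_{dg_a}+u_{dg_b}).
$$

Its last term has derivative $400\nu-200y$. We check that $\dot\Phi\le-0.05$ whenever $\Phi>0$.

- Suppose that $u_{ad}>0$. Then $x_{r_a}=0$, so $u_{r_a}>0$ by (F1). If $u_{r_b}>0$, then (F4) applies near this time. If $u_{r_b}=0$, then (F1) at $b$ gives $x_{ab}\le\eta+\varsigma$. In both cases, $\dot u_{ad}=-0.14+x_{ab}\le-0.139+200y$. In addition, $\dot u_{ad}+\dot u_{f_d}$ equals $-0.12$ if $u_{f_d}>0$ and is at most $0.06$ otherwise. Adding these bounds gives the assertion.
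- If $u_{ad}=0<u_{f_d}$, then $\dot\Phi=-0.12+400\nu$.
- If $u_{ad}=u_{f_d}=0<\Phi$, then $y=0.12$ and $\dot\Phi=400\nu-24$.

Once $\Phi=0$, the coordinate $u_{dw}$ falls at rate $0.12-3\nu$ until it vanishes.

Call the path *quiet* when $u_{cb},u_{f_a},u_{f_b},u_{f_c},\Phi$, and $u_{dw}$ are all zero. All coordinates are Lipschitz, so the bounds above, applied in succession, make the path quiet within time $O(\delta)$. For small $\delta$, this happens before time 1 and before $u_{f_w}$ or $\overline W_c$ can vanish.

The path stays quiet as long as $u_{f_w}>0$ and $\overline W_c>0$. During that time $y=2\nu$, so (F4) gives

$$
\dot u_{ab}\ge\eta/2\quad\text{whenever }u_{ab}<\min\{\overline W_a,\overline W_b\}. \tag{10}
$$

**Step 2:** The backlog moves onto $ab$.

Let $\tau=u_{f_w}(0)/\chi$, and let $t_1$ be the first zero of $u_{f_w}$. Until $t_1$, the sum $u_{dw}+u_{f_w}$ falls at rate $\chi$. For small $\delta$, this gives $t_1\le2\tau\le6L$.

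Since $6L\varsigma=0.6\epsilon$, equation (9) gives $\overline W_c>0$ and $\overline W_a,\overline W_b\ge1-\epsilon$ on $[0,t_1]$. The path is therefore quiet on $[1,t_1]$, and $t_1\ge\tau$.

Put $z=u_{ab}(t_1)$ and $\Theta=u_{wg_c}(t_1)/(2\epsilon)$. We have $\eta(\tau-1)/2>1$ and $\omega\tau\le u_{wg_c}(t_1)\le4\omega\tau$. Together with (10), these give

$$
1-\epsilon\le z\le4\eta\tau\le1200,\qquad 25z\le\Theta\le0.12L. \tag{11}
$$

From now on, we measure time from $t_1$. Thus $\overline W_a(0)\ge z$ and $\overline W_b(0)\ge z$.

**Step 3:** The gate $g_c$ becomes busy.

While $u_{wg_c}>0$, the sum $u_{dw}+u_{f_w}+u_{wg_c}$ falls at rate $\chi-\omega$. Its first two terms start at zero. Hence

$$
u_{wg_c}(t)\le2\epsilon\Theta-(\chi-\omega)t
$$

until $u_{wg_c}$ vanishes, which happens at a time $t_2<1$. For $t\ge t_2$, we have $u_{wg_c}(t)\le\omega t$.

The sum $u_{wg_c}+u_{f_c}$ starts at $2\epsilon\Theta$ and falls at rate at most $2\epsilon$, with equality while $u_{f_c}>0$. Combined with the two bounds on $u_{wg_c}$, this shows that $u_{f_c}>0$ on $(0,\Theta/1.01)$. The first positive zero $t_3$ of $u_{f_c}$ therefore satisfies

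$$
24z\le t_3\le\Theta .
$$

On $(0,t_3)$ we have $x_{r_c}=0$, so $\overline W_c(t_3)\ge23\epsilon z$.

**Step 4:** The nodes $a$ and $b$ discard qubits.

By (F1) and (F3), the pair $ab$ is served at a rate in $[0.15,0.2]$ until it empties, at a time $s\in[5z,7z]$. It then stays empty until $t_3$.

On $(0,s)$ we have $x_{ad}\le0.05$. Hence the pairs owned by $d$ stay empty, and

$$
z_1:=u_{ad}(s)\in[0.05z,\,0.42z].
$$

After time $s$, the pair $ad$ is served at rate $0.2-\eta>0.18$ until it empties, so $u_{f_d}$ rises during this period. While $u_{f_d}>0$, the sum $u_{ad}+u_{f_d}$ falls at rate $0.12$, and the later pairs at $d$ receive nothing. Both backlogs are zero at time $s_0$, where

$$
s_k=s+\frac{z_1}{0.12-k\nu},\qquad k=0,1,2,3.
$$

By (F2), the pairs $dg_a,dg_b,dw$ are then emptied in turn. The $k$th of them is served at rate $0.12-(k-1)\nu>0.11$ on $(s_{k-1},s_k)$, starting from a backlog in $[0.4\nu z,4\nu z]$. Each of these intervals has length at least $3\nu z$, and $s_3\le11z<t_3$. Once emptied, $ad$ and the pairs owned by $d$ stay empty until $t_3$.

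On $(s_0,s_1)$, property (F1) at $g_a$ gives $x_{r_a}\le1-0.78-0.11=0.11$. Therefore

$$
\ell_a\ge1-0.8-\eta-0.06-0.11>0.02 .
$$

On $(s_1,s_2)$, we similarly have $x_{r_b}\le0.72$ and $\ell_b>0.02$. Each of $a$ and $b$ thus discards a fluid amount of at least $0.06\nu z$.

**Step 5:** The path returns to a larger copy of $\mathcal G$.

Before $s_2$ we have $x_{dw}\le\nu$, so $f_w$ and $wg_c$ are both empty on $[t_2,s_2]$. Write $u_{dw}(s_2)=\chi T_w$, where $T_w\in[0.4Lz,4Lz]$. The burst on $dw$ makes $u_{f_w}$ positive immediately after $s_2$. While $u_{f_w}$ remains positive, $u_{dw}+u_{f_w}$ falls at rate $\chi$.

Let $t^*=s_2+T_w/2$. By (11), $t_3<t^*\le3Lz$. At time $t_3$ the path is quiet, with $u_{f_w}>0$ and $\overline W_c\ge23\epsilon z$. Since $\varsigma t^*\le0.3\epsilon z$, Step 1 shows that it stays quiet through $t^*$. At that time,

$$
u_{f_w}=\chi T_w/2,\qquad u_{wg_c}=\omega T_w/2,\qquad u_{ab}\le\eta T_w/2,
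$$

and (9) gives

$$
\overline W_c\ge22\epsilon z,\qquad \overline W_a,\overline W_b\ge z(1+0.06\nu-\epsilon).
$$

Hence $u(t^*)\in R\mathcal G$ with $R=z(1+\nu/20)\ge1+\nu/40$. The total elapsed time is at most $6L+3Lz<10^{10}$. ∎
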